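\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iSt}{\mathrm{iSt}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Exp}{Exp}

\title{A complete metric with closed-form geodesics for optimization on the indefinite Stiefel manifold}
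\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian optimization under the constraint $X^TAX=J$, with $A$ and $J$ symmetric and possibly indefinite, needs a metric with a cheap gradient and feasible curves along which to search. Tiep, An, Oanh, and Son [arXiv:2509.16113] found a metric whose gradient requires no Lyapunov equation, together with an explicit quasi-geodesic. We show that every indefinite Stiefel manifold carries a Lyapunov-free metric whose true geodesics are explicit, at the same order of cost per step. This metric is complete, its sectional curvature lies in $[-7/2,5]$, and its injectivity radius is at least $\pi/\sqrt5$. The constants do not depend on the dimensions, on $A$ and $J$, or on the point, and both curvature bounds are sharp. The metric belongs to a family indexed by a positive-definite matrix, and we determine which members have geodesics given by matrix exponentials. We also prove that, apart from three explicit cases, the quasi-geodesics are not the geodesics of any Riemannian metric.
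\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric and nonsingular, and let $J\in\R^{k\times k}$ be symmetric with $J^2=I_k$. Eigenvalue problems for definite pencils, the linear response eigenvalue problem, and Procrustes problems can be posed as minimization problems over the \emph{indefinite Stiefel manifold} \cite{TS24}
\[
\iSt_{A,J}(k,n):=\{X\in\R^{n\times k}: X^TAX=J\}.
\]
For $A=I_n$ and $J=I_k$ this is the orthogonal Stiefel manifold $\St(k,n)$. For symmetric positive-definite (spd) $A$ it is the generalized Stiefel manifold, and for $A=J$ it is the $J$-orthogonal group. If $A$ is indefinite, the manifold is unbounded.

The cost and the behavior of a Riemannian method depend on the metric. On $\St(k,n)$, the canonical metric has an explicit gradient and explicit geodesics \cite{EAS98}, and bounds on its curvature and injectivity radius are available \cite{Ren13,SMAZ26,ZS25}. Much less is known in the indefinite case. The tractable metrics of \cite{TS24} generally require one Lyapunov equation per gradient. Tiep, An, Oanh, and Son \cite{TAOS25} removed this equation by means of their generalized canonical metric. In place of its geodesics they computed quasi-geodesics, which solve a simpler differential equation and define a retraction.

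Several works have followed. Sato \cite{Sato26} derived the Levi-Civita connection and the Hessian for two generalized canonical metrics. Peng and Gao \cite{PG26} treated symmetric and skew-symmetric constraints together and corrected the Cayley, quasi-geodesic, and polar retractions to second order. A locally defined QR retraction is given in \cite{TS26}. Lim, Wang, and Yang \cite{LWY26} describe the manifold as a homogeneous space and study a pseudo-Riemannian metric on the associated Grassmannian. To the best of our knowledge, no Riemannian metric on a general $\iSt_{A,J}(k,n)$ has been shown to have explicit geodesics, or uniform bounds on curvature and injectivity radius.

This leaves three questions. (1) Can a Lyapunov-free gradient be combined with exact geodesics? (2) Can the resulting geometry be controlled uniformly, although the manifold is unbounded? (3) Could the quasi-geodesics themselves be the geodesics of a better chosen Riemannian metric?

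\paragraph{Contribution}
We answer the first two questions positively and the third, apart from three explicit cases, negatively. With each spd matrix $B$ we associate a complete metric $g_B$ whose gradient is computed by matrix products alone. Its geodesics are all given by matrix exponentials if and only if $BA$ has at most two distinct eigenvalues (Theorem~\ref{thm:geo}). One can always arrange that $(BA)^2=I_n$, and for such $B$ we prove that
\[
-\tfrac72\le\sec\le5\qquad\text{and}\qquad\inj\ge\pi/\sqrt5
\]
on every $\iSt_{A,J}(k,n)$, with sharp curvature constants (Theorems~\ref{thm:curv} and~\ref{thm:inj}). The resulting retraction is the Riemannian exponential. It reaches every point of the connected component, and it follows shortest paths for all steps of length at most $\pi/\sqrt5$. In comparison, the quasi-geodesic retraction can miss an open set, and the metric used in the experiments of \cite{TAOS25} is incomplete whenever $A$ is indefinite and $k<n$.

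The device of projecting a right-invariant metric from a matrix group is not ours. Vandereycken, Absil, and Vandewalle \cite{VAV13} used it for positive-semidefinite matrices, and Bendokat and Zimmermann \cite{BZ21} for the symplectic Stiefel manifold. When $A^2=B=I_n$, our metric and the first expression in \eqref{eq:geo} are the direct analogues of those in \cite{BZ21}. See also \cite{BCMS08} for geodesics on quadratic matrix groups and \cite{FJ12} for submersion metrics on $\St(k,n)$. The curvature and injectivity bounds are the main part of the present work. They need separate arguments, because the manifold is in general neither compact nor homogeneous as a Riemannian space.

\paragraph{Outline}
Section~\ref{sec:prelim} collects the facts we use. The metric and its gradient are derived in Section~\ref{sec:metric}, and the geodesics in Section~\ref{sec:geo}. Section~\ref{sec:retr} studies the associated retraction through the curvature and the injectivity radius. Section~\ref{sec:comp} compares this geometry with that of \cite{TAOS25}, and Section~\ref{sec:concl} concludes.

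\paragraph{Notation}
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$. For square matrices, $\sym(C)=\frac12(C+C^T)$, $\skw(C)=\frac12(C-C^T)$, and $[C,D]=CD-DC$. The sets of skew-symmetric and of spd matrices of order $n$ are $\Skew(n)$ and $\SPD(n)$, and $\R^{n\times k}_*$ is the set of $n\times k$ matrices of rank $k$. The coordinate vectors of $\R^n$ are $e_1,\dots,e_n$. We write $\sec$ for sectional curvature and $\inj(X)$ for the injectivity radius at $X$.

\section{Preliminaries}\label{sec:prelim}
We abbreviate $\iSt_{A,J}(k,n)$ to $\iSt(k,n)$ and assume that it is nonempty. Consider the group and its Lie algebra
\[
\cG:=\{Q\in\R^{n\times n}:Q^TAQ=A\},\qquad \fg=\{SA:S\in\Skew(n)\}.
\]
By Witt's extension theorem, the orbit of $X\in\R^{n\times k}_*$ is
\[
\cG X=\{Y\in\R^{n\times k}_*:Y^TAY=X^TAX\}.
\]
The map $Y\mapsto Y^TAY$ is a submersion from $\R_*^{n\times k}$ to the symmetric matrices. Hence each orbit is an embedded submanifold, with tangent space
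\begin{equation}\label{eq:tangent}
T_X(\cG X)=\{Z:X^TAZ+Z^TAX=0\}=\{uX:u\in\fg\}.
\end{equation}
The manifold $\iSt(k,n)$ is one such orbit. The orbits with singular $X^TAX$ will be needed in the proof of Theorem~\ref{thm:inj}, so we construct the metric on all of them.

We use the following classical facts.
\begin{itemize}
\item[(F1)] Under a Riemannian submersion, a geodesic with horizontal initial velocity stays horizontal and projects to a geodesic \cite{ON67}. If $U,V$ are orthonormal horizontal vector fields, the sectional curvature of the projected plane exceeds that of the plane of $U,V$ by $\frac34$ times the squared norm of the vertical part of their Lie bracket \cite{ON66}.
\item[(F2)] A left- or right-invariant Riemannian metric on a Lie group is complete. For orthonormal $u,v$ in the Lie algebra and $w=[u,v]$, Arnold's formula \cite{Arn66} gives the sectional curvature as
\[
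\tfrac14|\mathrm{ad}_u^*v+\mathrm{ad}_v^*u|^2-\langle \mathrm{ad}_u^*u,\mathrm{ad}_v^*v\rangle-\tfrac34|w|^2-\tfrac12\langle w,\mathrm{ad}_u^*v-\mathrm{ad}_v^*u\rangle .
\]
\item[(F3)] Let a complete manifold satisfy $\sec\le\kappa$ with $\kappa>0$, and let $\inj(P)<\pi/\sqrt\kappa$. Then any nearest cut point of $P$ is joined to $P$ by exactly two minimizing geodesics, and these arrive at the cut point with opposite velocities. In particular, there is a geodesic loop at $P$ of length $2\inj(P)$. This is Klingenberg's lemma combined with Rauch's bound on conjugate points \cite[Chaps.~10 and~13]{doC92}.
\end{itemize}
A geodesic loop is a nonconstant geodesic that returns to its initial point. It is a closed geodesic if it also returns with its initial velocity.

\section{A quotient metric on $\iSt(k,n)$}\label{sec:metric}
By \eqref{eq:tangent}, every tangent vector has the form $uX$ with $u\in\fg$. We measure it by the smallest $u$ that produces it. Fix $B\in\SPD(n)$ and equip $\fg$ with the inner product
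\begin{equation}\label{eq:ip}
\langle S_1A,S_2A\rangle:=\tfrac12\tr(S_1^TB^{-1}S_2B^{-1}),
\end{equation}
with norm $|\cdot|$. For $X\in\R_*^{n\times k}$, define the vertical and horizontal spaces
\[
\cV_X:=\{u\in\fg:uX=0\},\qquad \cH_X:=\cV_X^\perp .
\]
Both depend only on $\range(X)$. Each tangent vector $Z$ at $X$ has a unique \emph{lift} $u_Z\in\cH_X$ with $u_ZX=Z$, and we set
\[
g_B(Z_1,Z_2):=\langle u_{Z_1},u_{Z_2}\rangle .
\]
Give $\cG$ the right-invariant metric in which $uQ\in T_Q\cG$ has norm $|u|$. The differential of $Q\mapsto QX$ sends $uQ$ to $u(QX)$. Thus this map is a Riemannian submersion onto $(\cG X,g_B)$.

\subsection{Geometry under the quotient metric}
For $\Xi\in\R^{n\times k}$, put
\[
M(X,\Xi):=\Xi X^TA-AX\Xi^T\in\Skew(n).
\]
For every $u=SA\in\fg$ we have
\begin{equation}\label{eq:adjoint}
\langle BM(X,\Xi)BA,\,u\rangle=\tfrac12\tr\big(M(X,\Xi)^TS\big)=\tr(\Xi^TuX).
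\end{equation}
So $\Xi\mapsto BM(X,\Xi)BA$ is the adjoint of $u\mapsto uX$, and its range is $\cH_X$. This makes the lift and the metric explicit.

\begin{proposition}\label{prop:metric}
Let $T:=X^TABAX\in\SPD(k)$. The lift of a tangent vector $Z$ at $X$ is $u_Z=BM(X,\Xi_Z)BA$, where
\begin{equation}\label{eq:Xi}
\Xi_Z:=\big(B^{-1}-\tfrac12AXT^{-1}X^TA\big)ZT^{-1}.
\end{equation}
Consequently, $g_B$ is the smooth metric
\begin{equation}\label{eq:metric}
g_B(Z_1,Z_2)=\tr\Big(Z_1^T\big(B^{-1}-\tfrac12AXT^{-1}X^TA\big)Z_2T^{-1}\Big).
\end{equation}
\end{proposition}
\begin{proof}
We have $B\Xi_ZT=Z-\frac12BAXT^{-1}X^TAZ$ and $\Xi_Z^TBAX=\frac12T^{-1}Z^TAX$. Therefore
\[
BM(X,\Xi_Z)BAX=B\Xi_ZT-BAX\,\Xi_Z^TBAX=Z-\tfrac12BAXT^{-1}(X^TAZ+Z^TAX)=Z.
\]
Formula \eqref{eq:metric} follows from \eqref{eq:adjoint} with $\Xi=\Xi_{Z_2}$ and $u=u_{Z_1}$.
\end{proof}

We call $B$ \emph{adapted} to $A$ if $(BA)^2=I_n$.

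\begin{remark}\label{rem:B}
\leavevmode
\begin{itemize}
\item[i)] Adapted matrices always exist. A symmetric indefinite factorization, computed once, gives $A=C\Sigma C^T$ with $\Sigma=\diag(\pm1,\dots,\pm1)$. Then $B=(CC^T)^{-1}$ is adapted, since $BA=C^{-T}\Sigma C^T$. No factorization is needed if $A^2=I_n$, where $B=I_n$ works, or if $A$ is diagonal, where $B=\diag(1/|a_{ii}|)$ works.
\item[ii)] For $A=B=I_n$ and $J=I_k$, \eqref{eq:metric} is the canonical metric of \cite{EAS98}. In general it carries a factor $T^{-1}$ on the right, which the tractable metrics of \cite{TAOS25,TS24} do not have.
\item[iii)] In proofs we may assume $B=I_n$. Indeed, write $B=FF^T$ and substitute
\[
\tilde A=F^TAF,\qquad \tilde X=F^{-1}X,\qquad \tilde\Xi=F^T\Xi,\qquad \tilde u=F^{-1}uF.
\]
This turns \eqref{eq:ip} into the inner product for the pair $(\tilde A,I_n)$, so $X\mapsto\tilde X$ is an isometry. Moreover, $F\tilde AF^{-1}=BA$ and $F\tilde MF^{-1}=BM$. In particular, $B$ is adapted exactly when $\tilde A^2=I_n$.
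\end{itemize}
\end{remark}

\subsection{Riemannian gradient}
Let $f$ be a smooth function on $\iSt(k,n)$, and let $\bar f$ be a smooth local extension.

\begin{proposition}\label{prop:grad}
With $G:=\nabla\bar f(X)$, the gradient of $f$ with respect to $g_B$ is
\begin{equation}\label{eq:grad}
\grad f(X)=BM(X,G)BAX=B\big(G\,(X^TABAX)-AX\,(G^TBAX)\big).
\end{equation}
\end{proposition}
\begin{proof}
The matrix $BM(X,G)BA$ is horizontal. By \eqref{eq:adjoint}, its inner product with $u_Z$ is $\tr(G^TZ)=\mathrm{D}f(X)[Z]$ for every tangent vector $Z$.
\end{proof}

No Lyapunov equation appears, and no matrix depending on $X$ is inverted. Besides multiplications by $A$ and $B$, \eqref{eq:grad} takes four matrix products, that is, about $8nk^2$ flops. The corresponding term for \cite[Eq.~(24)]{TAOS25} is counted there as $10nk^2$. For $B=I_n$, \eqref{eq:grad} is the direction that Wen and Yin \cite{WY13} used in their Cayley scheme for generalized orthogonality constraints.

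\section{Geodesics with respect to the quotient metric}\label{sec:geo}
Fix $X$ and a tangent vector $Z$. Let $\Xi$ be any matrix such that $u_Z=BMBA$ with $M:=M(X,\Xi)$. One can always take $\Xi=\Xi_Z$. For $Z=-\grad f(X)$ one can simply take $\Xi=-\nabla\bar f(X)$. We first derive the geodesic equation, which is the Euler--Arnold equation \cite{Arn66} of \eqref{eq:ip}.

\begin{lemma}\label{lem:ode}
For every $B\in\SPD(n)$, the metric $g_B$ is complete on every orbit. For $B=I_n$, the geodesic with initial data $(X,Z)$ is $Y(t)=Q(t)X$, where
\begin{equation}\label{eq:ode}
\dot Q(t)=M(t)AQ(t),\quad Q(0)=I_n,\qquad \dot M(t)=[A,M(t)^2],\quad M(0)=M.
\end{equation}
The lift of $\dot Y(t)$ is $M(t)A$.
\end{lemma}
\begin{proof}
By (F1), $Y(t)=Q(t)X$, where $Q$ is the geodesic of $\cG$ with $Q(0)=I_n$ and $\dot Q(0)=u_Z$. Moreover, $\dot QQ^{-1}$ is the lift of $\dot Y$. By (F2), $Q$ exists for all $t$, which gives completeness.

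Let $B=I_n$ and write $\dot QQ^{-1}=M(t)A$. A variation $\delta Q=N(t)AQ$ with $N(t)\in\Skew(n)$ changes $M$ by $\dot N+NAM-MAN$. If $N$ vanishes at the endpoints, the first variation of the energy is
\[
\tfrac12\int\tr\big(M^T(\dot N+NAM-MAN)\big)\,\mathrm{d}t=\tfrac12\int\tr\big(N^T([A,M^2]-\dot M)\big)\,\mathrm{d}t .
\]
Since $[A,M^2]$ is skew-symmetric, this vanishes for all $N$ exactly when $\dot M=[A,M^2]$.
\end{proof}

We say that a curve $Y(t)$ is of \emph{exponential type} if it extends to an entire function with $\|Y(t)\|\le c_1\mathrm{e}^{c_2|t|}$ on $\mathbb C$. Every finite sum of products of constant matrices and exponentials $\mathrm{e}^{tC}$ is of this type. Note that the eigenvalues of $BA$ are real and nonzero.

\begin{theorem}\label{thm:geo}
\leavevmode
\begin{itemize}
\item[i)] Suppose that the spectrum of $BA$ is $\{\alpha,\beta\}$, where $\alpha=\beta$ is allowed. On every orbit, the geodesic of $g_B$ with $Y(0)=X$ and $\dot Y(0)=Z$ is
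\begin{equation}\label{eq:geo}
Y(t)=\mathrm{e}^{tL}\,\mathrm{e}^{t\alpha\beta A^{-1}M}X
=\mathrm{e}^{tL}\,[X\;\;A^{-1}\Xi]\,\exp\left(t\alpha\beta\begin{bmatrix}-\Xi^TX&-\Xi^TA^{-1}\Xi\\ X^TAX&X^T\Xi\end{bmatrix}\right)\begin{bmatrix}I_k\\0\end{bmatrix}
\end{equation}
for $t\in\R$, where $L:=BMBA-\alpha\beta A^{-1}M$.
\item[ii)] If $BA$ has at least three distinct eigenvalues, then some geodesic of $(\iSt(k,n),g_B)$ is not of exponential type.
\end{itemize}
\end{theorem}
\begin{proof}
We assume $B=I_n$, by Remark~\ref{rem:B}.

i) Put $s=\alpha+\beta$. Then $A^2=sA-\alpha\beta I_n$, so $\alpha\beta A^{-1}=sI_n-A$ and $L=AM+MA-sM$. This matrix is skew-symmetric, and
\[
[A,L]=[A^2-sA,M]=0,\qquad [L,M]=[A,M^2].
\]
Set $M(t):=\mathrm{e}^{tL}M\mathrm{e}^{-tL}$. Because $\mathrm{e}^{tL}$ commutes with $A$,
\[
\dot M(t)=\mathrm{e}^{tL}[A,M^2]\mathrm{e}^{-tL}=[A,M(t)^2].
\]
For $Q(t):=\mathrm{e}^{tL}\mathrm{e}^{t(MA-L)}$ we get $\dot QQ^{-1}=\mathrm{e}^{tL}MA\mathrm{e}^{-tL}=M(t)A$. Thus \eqref{eq:ode} holds, which proves the first expression in \eqref{eq:geo}. The second follows from
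\[
A^{-1}M\,[X\;\;A^{-1}\Xi]=[X\;\;A^{-1}\Xi]\begin{bmatrix}-\Xi^TX&-\Xi^TA^{-1}\Xi\\ X^TAX&X^T\Xi\end{bmatrix}.
\]

ii) Let $c$ be a unit eigenvector of $J$, with eigenvalue $\varepsilon=\pm1$. Choose three distinct eigenvalues of $A$, one of which has sign $\varepsilon$. Let $E\cong\R^3$ be spanned by corresponding orthonormal eigenvectors. By Witt's theorem, every $x\in E$ with $x^TAx=\varepsilon$ equals $Xc$ for some $X\in\iSt(k,n)$. For $\xi\in E$, the matrix $M(X,\xi c^T)$ vanishes on $E^\perp$ and acts on $E$ as the cross product with $m=Ax\times\xi$. The directions of the admissible vectors $Ax$ form a nonempty open set, so these vectors $m$ fill a set with nonempty interior.

For such initial data, $\dot M=[A,M^2]$ reduces to Euler's rigid body equation $\dot m=m\times Am$ with three distinct coefficients. If $m(0)$ avoids finitely many planes, the components of $m(t)$ are nonzero multiples of the Jacobi functions $\mathrm{sn},\mathrm{cn},\mathrm{dn}$, with modulus in $(0,1)$, of a nonconstant affine function of $t$ \cite[\S37]{LL76}. Choose such an $m(0)$. Then $M(t)$ is meromorphic and has at least $c_0r^2$ poles in $|t|\le r$, for some $c_0>0$ and all large $r$.

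Suppose that the corresponding geodesic $Y$ is of exponential type. Then so is $\delta(t):=\det(Y(t)^TA^2Y(t))$, and $\delta(0)\ne0$. By Jensen's formula, $\delta$ has $O(r)$ zeros in $|t|\le r$. On the other hand, $M(t)=M(Y,\Xi_{\dot Y})$ for real $t$ by Lemma~\ref{lem:ode}, so \eqref{eq:Xi} shows that $\delta^2M$ is entire. Every pole of $M$ is therefore a zero of $\delta$, a contradiction.
\end{proof}

\begin{remark}\label{rem:cost}
No $n\times n$ exponential is needed in \eqref{eq:geo}. If $\alpha=\beta$, then $L=0$. Otherwise let $\Pi_\alpha=(BA-\beta I_n)/(\alpha-\beta)$ and $\Pi_\beta=I_n-\Pi_\alpha$. Writing $AM+MA-sM$ blockwise in the normalized coordinates gives
\[
L=(\alpha-\beta)\big(\Pi_\alpha BM\Pi_\alpha-\Pi_\beta BM\Pi_\beta\big).
\]
The two terms annihilate each other. Since $M=[\Xi\;\;AX][AX\;\;{-\Xi}]^T$, each has the form $UV^T$ with $U,V\in\R^{n\times2k}$, and
\[
\mathrm{e}^{tUV^T}=I_n+tU\varphi(tV^TU)V^T,\qquad \varphi(z)=(\mathrm{e}^z-1)/z.
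\]
Also, $\alpha\beta A^{-1}=sB-BAB$ and $\alpha\beta B^{-1}=sA-ABA$. Hence $Y(t)$ costs a fixed number of products of $A$ or $B$ with $n\times k$ matrices, at most three functions of $2k\times2k$ matrices, and $O(nk^2)$ further flops.
\end{remark}

\section{Geodesic based retraction on $\iSt(k,n)$}\label{sec:retr}
Throughout this section $B$ is adapted. Setting $t=1$ in \eqref{eq:geo} gives the Riemannian exponential $\Exp_X(Z)$, which is a second-order retraction. By completeness and the Hopf--Rinow theorem, it is globally defined, and it reaches every point of the connected component of $X$ along a shortest path. We now show that it is a diffeomorphism on a ball of universal radius.

We normalize to $B=I_n$ and $A^2=I_n$. Then $\fg$ is closed under transposition, $\langle u,v\rangle=\frac12\tr(u^Tv)$, and $\mathrm{ad}_u^*=\mathrm{ad}_{u^T}$. We write
\[
u_s:=\sym(u)\in\fg,\qquad u_a:=\skw(u)\in\fg,
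\]
so that $|u|^2=|u_s|^2+|u_a|^2$. For $z\in\fg$ we have $Az=-z^TA$, whence
\begin{equation}\label{eq:bracket}
[z,SA]=(zS+Sz^T)A .
\end{equation}
The components of $u$ in $\cV_X$ and $\cH_X$ are denoted by $u_\cV$ and $u_\cH$.

\subsection{Sectional curvature}
We start with a formula for the curvature. Its first three terms are the curvature of the group, for which an equivalent expression is given in \cite{GLT20}.

\begin{lemma}\label{lem:sec}
Let $u,v\in\cH_X$ be orthonormal. Put $w:=[u,v]$ and $d:=\skw([u^T,v])=\frac12([u^T,v]+[u,v^T])$. Then
\begin{equation}\label{eq:sec}
\sec(uX,vX)=\tfrac14|w|^2-\langle w,d\rangle-|d|^2+\tfrac34|(w+2d)_\cV|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $x=[u^T,v]$, so that $[v^T,u]=x^T$. By the Jacobi identity,
\[
\langle[u^T,u],[v^T,v]\rangle=\langle[v,[u^T,u]],v\rangle=\langle[[v,u^T],u]+[u^T,[v,u]],v\rangle=|x|^2-|w|^2 .
\]
Hence (F2) gives the curvature of $\cG$ as
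\[
|\sym(x)|^2-|x|^2+|w|^2-\tfrac34|w|^2-\langle w,d\rangle=\tfrac14|w|^2-\langle w,d\rangle-|d|^2 .
\]
For $z\in\cV_X$, the vector field $Q\mapsto Qz$ is vertical. Its dual one-form is $\vartheta(yQ)=\langle y,QzQ^{-1}\rangle$ for $y\in\fg$. The fields $Q\mapsto uQ$ and $Q\mapsto vQ$ have Lie bracket $Q\mapsto-wQ$. At $Q=I_n$ we therefore get
\[
\mathrm{d}\vartheta(u,v)=\langle v,[u,z]\rangle-\langle u,[v,z]\rangle+\langle w,z\rangle=\langle w+2d,z\rangle .
\]
For horizontal extensions $U,V$ of $u,v$, we have $\vartheta([U,V])=-\mathrm{d}\vartheta(U,V)$. So the vertical part of $[U,V]$ at $I_n$ is $-(w+2d)_\cV$, and (F1) gives \eqref{eq:sec}.
\end{proof}

We need two matrix inequalities. The first is due to Wu and Chen \cite{WC88}; see \cite{ZS25} for its use on $\St(k,n)$. We include both proofs.

\begin{lemma}\label{lem:ineq}
\leavevmode
\begin{itemize}
\item[i)] Real matrices $N_1,N_2$ of equal size satisfy $\|N_1N_2^T-N_2N_1^T\|_F^2\le2\|N_1\|_F^2\|N_2\|_F^2$.
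\item[ii)] If $z\in\fg$ is symmetric or skew-symmetric, then $|[z,y]|\le\sqrt2\,|z||y|$ for all $y\in\fg$.
\end{itemize}
\end{lemma}
\begin{proof}
i) After padding with zeros and a singular value decomposition, $N_1=\diag(\sigma_i)$ and $N_2=(y_{ij})$ are square. The diagonal of $N_1N_2^T-N_2N_1^T$ vanishes. For $i\ne j$, its entries satisfy $(\sigma_iy_{ji}-\sigma_jy_{ij})^2\le\|N_1\|_F^2(y_{ij}^2+y_{ji}^2)$. Summing gives the claim.

ii) Write $z=U\diag(\lambda_i)U^*$ with $U$ unitary, and $y=SA$. By \eqref{eq:bracket}, passing from $y$ to $[z,y]$ multiplies the $(i,j)$ entry of the skew-symmetric matrix $U^*S\overline U$ by $\lambda_i+\lambda_j$. Since $z^T=-AzA$, the spectrum of $z$, counted with multiplicities, is symmetric about $0$. So for $i\ne j$, either $\lambda_i+\lambda_j=0$ or
\[
|\lambda_i+\lambda_j|^2\le2|\lambda_i|^2+2|\lambda_j|^2\le\|z\|_F^2=2|z|^2.\qedhere
\]
\end{proof}

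In the next statement, $\mathrm{i}_+(\cdot)$ and $\mathrm{i}_-(\cdot)$ count positive and negative eigenvalues.

\begin{theorem}\label{thm:curv}
If $B$ is adapted, then on every orbit, and in particular on $\iSt(k,n)$, the metric $g_B$ satisfies
\[
-\tfrac72\le\sec\le5 .
\]
On $\iSt(k,n)$, the value $5$ is attained if $\mathrm{i}_+(J)\ge1$ and $\mathrm{i}_-(A)\ge\mathrm{i}_-(J)+2$. The value $-\frac72$ is attained if $\mathrm{i}_+(J)\ge2$ and $\mathrm{i}_-(J)\ge2$.
\end{theorem}
\begin{proof}
Let $u,v,w,d$ be as in Lemma~\ref{lem:sec}.

\emph{Lower bound.} Put $a=[u_s,v_s]$ and $b=[u_a,v_a]$. Then $d=a-b$ and $\skw(w)=a+b$. Dropping $\frac14|\sym(w)|^2$ and the last term of \eqref{eq:sec} gives
\[
\sec\ge-\tfrac74|a|^2+\tfrac52\langle a,b\rangle+\tfrac14|b|^2\ge-\tfrac74(|a|+|b|)^2 .
\]
By Lemma~\ref{lem:ineq}\,ii), $|a|+|b|\le\sqrt2(|u_s||v_s|+|u_a||v_a|)\le\sqrt2$. Hence $\sec\ge-\frac72$.

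\emph{Upper bound.} Split $w$ and $d$ in \eqref{eq:sec} into their components. The horizontal components contribute
\[
\tfrac14|w_\cH|^2-\langle w_\cH,d_\cH\rangle-|d_\cH|^2\le\tfrac12|w_\cH-d_\cH|^2\le\tfrac12|w-d|^2.
\]
The vertical components contribute $|w_\cV|^2+2\langle w_\cV,d_\cV\rangle+2|d_\cV|^2$. Therefore
\begin{equation}\label{eq:three}
\sec\le\tfrac12|w-d|^2+|(w+d)_\cV|^2+|d_\cV|^2 .
\end{equation}
We bound the three terms in turn. Since $w-d=[u_a,v]+[u,v_a]$, Lemma~\ref{lem:ineq}\,ii) gives
\begin{equation}\label{eq:t1}
\tfrac12|w-d|^2\le(|u_a|+|v_a|)^2 .
\end{equation}

For the other two terms, use an orthonormal basis of $\R^n$ whose first $k$ vectors span $\range(AX)$. An element $SA$ is vertical exactly when all blocks of $S$ other than the lower right block $S_{22}$ vanish. Hence $|(SA)_\cV|^2=\frac12\|S_{22}\|_F^2$ for every $S\in\Skew(n)$. In particular, $u=S_1A$ and $v=S_2A$ with
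\[
S_i=\begin{bmatrix}W_i&-K_i^T\\K_i&0\end{bmatrix},\qquad \kappa_i:=\|K_i\|_F,\quad\omega_i:=\|W_i\|_F/\sqrt2,\quad\kappa_i^2+\omega_i^2=1 .
\]
Let $N$ be the lower left block of the symmetric matrix $u_s$, so that $\|N\|_F\le|u_s|$. By \eqref{eq:bracket}, $[u_s,v]=(u_sS_2+S_2u_s)A$, and the lower right block of $u_sS_2+S_2u_s$ is $K_2N^T-NK_2^T$. Lemma~\ref{lem:ineq}\,i) gives $|[u_s,v]_\cV|\le\kappa_2\|N\|_F\le|u_s|$. In the same way, $|[u,v_s]_\cV|\le|v_s|$. Since $w+d=[u_s,v]+[u,v_s]$,
\begin{equation}\label{eq:t2}
|(w+d)_\cV|^2\le(|u_s|+|v_s|)^2 .
\end{equation}

Next, $[u^T,v]=S_2S_1-AS_1S_2A$. With $C=[S_1,S_2]$, this gives $d=-\frac12(C+ACA)=-\skw(CA)A$. As $A$ is orthogonal, the Frobenius norm of the lower right block of $\skw(CA)$ is at most that of the second block row of $C$. This row is $[K_1W_2-K_2W_1\;\;\;K_2K_1^T-K_1K_2^T]$. Since $W_i$ is skew-symmetric, $\|W_i\|\le\omega_i$. Using Lemma~\ref{lem:ineq}\,i) again,
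\begin{equation}\label{eq:t3}
|d_\cV|^2\le\tfrac12(\kappa_1\omega_2+\kappa_2\omega_1)^2+\kappa_1^2\kappa_2^2\le(\kappa_1^2+\omega_1^2)(\kappa_2^2+\omega_2^2)=1 .
\end{equation}
Inserting \eqref{eq:t1}--\eqref{eq:t3} into \eqref{eq:three} yields $\sec\le2|u|^2+2|v|^2+1=5$.

\emph{Attainment.} Take $A=\diag(\pm1,\dots,\pm1)$ and a point $X\in\iSt(k,n)$ whose range is spanned by coordinate vectors. Call $e_i$ positive or negative according to the sign of $a_{ii}$. If $e_i$ is positive and $e_j$ is negative, then $E_{ij}:=e_ie_j^T+e_je_i^T$ is a unit vector of $\fg$. It is horizontal when $e_i\in\range(X)$. For symmetric $u,v$ we have $d=w$, and \eqref{eq:sec} reads
\[
\sec=-\tfrac74|w|^2+\tfrac{27}4|w_\cV|^2.
\]
Under the first hypothesis, relabel so that $e_1\in\range(X)$ is positive and $e_2,e_3\notin\range(X)$ are negative. For $u=E_{12}$ and $v=E_{13}$, the matrix $w=e_2e_3^T-e_3e_2^T$ is a vertical unit vector, so $\sec=5$.

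Under the second hypothesis, relabel so that $e_1,e_2$ are positive and $e_3,e_4$ are negative, all in $\range(X)$. Take $u=(E_{13}+E_{24})/\sqrt2$ and $v=(E_{14}-E_{23})/\sqrt2$. Then $w=e_2e_1^T-e_1e_2^T+e_3e_4^T-e_4e_3^T$ is horizontal with $|w|^2=2$, so $\sec=-\frac72$.
\end{proof}

\subsection{Injectivity radius}
As on $\St(k,n)$ \cite{Ren13,SMAZ26}, we combine the curvature bound with a lower bound on the length of geodesic loops. The proof of Theorem~\ref{thm:geo}\,i) used only the relation $A^2=sA-\alpha\beta I_n$, so it applies here with $\alpha=1$ and $\beta=-1$. For $u=MA\in\cH_X$ we have $-A^{-1}M=u^T$. Thus the geodesic with initial velocity $uX$ is
\begin{equation}\label{eq:Qu}
Y(t)=Q_u(t)X,\qquad Q_u(t):=\mathrm{e}^{2tu_a}\mathrm{e}^{tu^T},
\end{equation}
and the lift of $\dot Y(t)$ is $\mathrm{e}^{2tu_a}u\,\mathrm{e}^{-2tu_a}$. We treat closed geodesics first.

\begin{lemma}\label{lem:closed}
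On every orbit, each closed geodesic has length at least $\pi$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:Qu}, with $|u|=1$, is a closed geodesic of length $\ell<\pi$. Then $Q_u(\ell)X=X$. By uniqueness of the lift, the orthogonal matrix $R:=\mathrm{e}^{2\ell u_a}$ commutes with $u$, and hence with $u^T$. So $\mathbb C^n$ is the direct sum of the eigenspaces of $R$, and each is invariant under $u_s$, $u_a$, and $Q_u(\ell)$. The components of the columns of $X$ in these eigenspaces are therefore fixed by $Q_u(\ell)$.

Let $E$ be an eigenspace of $R$, and let $0\ne x\in E$ be fixed by $Q_u(\ell)$. We show that $ux=0$. This implies $uX=0$, which is impossible for a horizontal unit vector $u$.

The eigenvalues of $u_a$ on $E$ have the form $\mathrm{i}\theta$ with $|\theta|\le\|u_a\|\le|u_a|\le1$. Any two values of $\theta$ differ by an integer multiple of $\pi/\ell>1$. Hence there are at most two of them.

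If there is one value $\theta$, then $Q_u(\ell)=\mathrm{e}^{\mathrm{i}\ell\theta}\mathrm{e}^{\ell u_s}$ on $E$. Since $\mathrm{e}^{\ell u_s}$ is positive definite and $|\ell\theta|<\pi$, the equation $Q_u(\ell)x=x$ forces $\theta=0$ and $u_sx=0$. Thus $ux=0$.

If there are two values, they are $\theta$ and $\theta-\pi/\ell$, with $0<\theta\le1$. Let $\lambda$ be an eigenvalue of $u^T=u_s-u_a$ on $E$, with unit eigenvector $y$. Then
\[
\operatorname{Im}\lambda=-\operatorname{Im}(y^*u_ay)\in[-\theta,\pi/\ell-\theta].
\]
The eigenvalues of $Q_u(\ell)$ on $E$ are the numbers $\mathrm{e}^{2\mathrm{i}\ell\theta+\ell\lambda}$. The imaginary part of each exponent lies in $[\ell\theta,\ell\theta+\pi]\subset(0,2\pi)$. So $Q_u(\ell)$ fixes no nonzero vector of $E$, and this case does not occur.
\end{proof}

On an unbounded manifold a shortest geodesic loop need not exist, so Lemma~\ref{lem:closed} does not yet control loops. We restore compactness by minimizing over all orbits at once.

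\begin{theorem}\label{thm:inj}
If $B$ is adapted, then $\inj(X)\ge\pi/\sqrt5$ at every point of every orbit. In particular, for each $X\in\iSt(k,n)$, the map $\Exp_X$ is a diffeomorphism from the open ball of radius $\pi/\sqrt5$ in $T_X\iSt(k,n)$ onto the open metric ball of that radius about $X$.
\end{theorem}
\begin{proof}
Suppose that the bound fails at some point. By Theorem~\ref{thm:curv} and (F3), some orbit contains a geodesic loop of length less than $2\pi/\sqrt5$. Consider
\[
\mathcal K:=\{(X,u):X\in\St(k,n),\ u\in\cH_X,\ |u|=1\}.
\]
For $X\in\St(k,n)$, the orthogonal projector onto $\range(AX)^\perp$ is $I_n-AXX^TA$. So $SA\in\cH_X$ is the closed condition $(I_n-AXX^TA)S(I_n-AXX^TA)=0$, and $\mathcal K$ is compact.

The conditions $u\in\cH_X$ and $Q_u(\ell)X=X$ depend on $X$ only through its range. Hence the lengths of the geodesic loops in all orbits are exactly the numbers $\ell>0$ such that $Q_u(\ell)X=X$ for some $(X,u)\in\mathcal K$. On $\mathcal K$, the norm $\|uX\|_F$ has a positive minimum, and $Q_u(t)X=X+tuX+O(t^2)$ uniformly. So these lengths are bounded away from $0$. By compactness there is a smallest one, $\ell_*<2\pi/\sqrt5$.

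Let $Y:[0,\ell_*]\to\cG X_*$ be a unit-speed geodesic loop at a point $X_*$. By (F3) and the minimality of $\ell_*$, the injectivity radius is at least $\ell_*/2$ everywhere on $\cG X_*$. Put $P=Y(\ell_*/2)$. The two halves of $Y$ are distinct geodesics from $P$ to $X_*$ of length $\ell_*/2\le\inj(P)$, so both are minimizing. Therefore $\inj(P)=\ell_*/2<\pi/\sqrt5$, and $X_*$ is a nearest cut point of $P$.

By (F3), the two halves arrive at $X_*$ with opposite velocities. Thus $Y$ is a closed geodesic of length $\ell_*<2\pi/\sqrt5<\pi$. This contradicts Lemma~\ref{lem:closed}.
\end{proof}

\section{Comparison and examples}\label{sec:comp}
We now show that the properties above are not already present in the geometry of \cite{TAOS25}.

\paragraph{Quasi-geodesics}
The curves of \cite[Prop.~4.1]{TAOS25} are the solutions in $\iSt(k,n)$ of
\begin{equation}\label{eq:qgeo}
\ddot Y+YJ\dot Y^TA\dot Y=0 .
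\end{equation}

\begin{proposition}\label{prop:qgeo}
The solutions of \eqref{eq:qgeo} are, as parametrized curves, the geodesics of some Riemannian metric on $\iSt(k,n)$ if and only if one of the following holds: $A$ is definite; $n=2$; or $k=1$ and $JA$ has exactly one positive eigenvalue.
\end{proposition}
\begin{proof}
Equip $\R^{n\times k}$ with the nondegenerate form $(Z_1,Z_2):=\tr(JZ_1^TAZ_2)$. The matrices $XJ\Lambda$ with $\Lambda$ symmetric are orthogonal to $T_X\iSt(k,n)$ and form a complement of it. So the form induces a $\cG$-invariant pseudo-Riemannian metric on $\iSt(k,n)$. Its second fundamental form is $-XJ\sym(Z_1^TAZ_2)$, and \eqref{eq:qgeo} is its geodesic equation. By the Gauss equation, its curvature tensor $\mathcal R$ satisfies
\begin{equation}\label{eq:gauss}
(\mathcal R(U,V)V,U)=\tr(JU^TAUJV^TAV)-\tr\big((J\sym(U^TAV))^2\big).
\end{equation}

After a linear change of variables, $A=\diag(\varepsilon_1,\dots,\varepsilon_n)$ with $\varepsilon_i=\pm1$, $J=\diag(\varepsilon_1,\dots,\varepsilon_k)$, and $X=[e_1\;\cdots\;e_k]$. Let $\chi_i=1$ for $i\le k$ and $\chi_i=0$ otherwise. Consider the connected graph on $\{1,\dots,n\}$ whose edges are the pairs $\{i,j\}$ with $\min(i,j)\le k$. The matrices $Z_{ij}=(e_ie_j^T-e_je_i^T)AX$, one for each edge, form an orthogonal basis of the tangent space, and
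\[
(Z_{ij},Z_{ij})=\varepsilon_i\varepsilon_j(\chi_i+\chi_j).
\]
All these numbers are positive exactly when $A$ is definite. They can all be negative only if the graph has no triangle, that is, if $k=1$ or $n\le2$. It follows that the induced metric is definite exactly in the three listed cases. In those cases it, or its negative, is the required Riemannian metric.

In every other case there are adjacent edges $\{i,j\}$ and $\{i,l\}$ such that $U=Z_{ij}$ and $V=Z_{il}$ satisfy $(U,U)(V,V)<0$. By \eqref{eq:gauss},
\[
\mu:=(\mathcal R(U,V)V,U)=\varepsilon_j\varepsilon_l\big(\chi_i-\tfrac12\chi_j\chi_l\big).
\]
This is nonzero, because $\chi_i=0$ forces $\chi_j=\chi_l=1$.

For $\delta\in\{\pm1\}^n$, the map $Y\mapsto\diag(\delta_1,\dots,\delta_n)Y\diag(\delta_1,\dots,\delta_k)$ is an isometry that fixes $X$ and multiplies $Z_{pq}$ by $\delta_p\delta_q$. Distinct edges give distinct functions of $\delta$. By equivariance, $\mathcal R(U,V)V$ is a multiple of $U$, and $\mathcal R(U,V)U$ is a multiple of $V$. Consequently,
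\[
\mathcal R(U,V)^2U=-\frac{\mu^2}{(U,U)(V,V)}\,U,
\]
and the factor is positive. So $\mathcal R(U,V)$ is not skew-adjoint for any positive-definite inner product. A torsion-free connection is determined by its parametrized geodesics, and the curvature operators of a Riemannian metric are skew-adjoint. Hence no Riemannian metric has these geodesics.
\end{proof}

The quasi-geodesic retraction can also fail to be onto. Take the connected hyperboloid given by $A=\diag(1,1,-1)$ and $J=1$, and let $X=e_1$. Here \eqref{eq:qgeo} reads $\ddot Y=-\nu Y$ with the constant $\nu=Z^TAZ$. The first coordinate of $Y(t)$ is $\cos(t\sqrt\nu)$, $1$, or $\cosh(t\sqrt{-\nu})$. So no point with $x_1<-1$ is reached, as is familiar from de Sitter space. The map $\Exp_X$ reaches all of them.

\paragraph{Completeness}
The optimization experiments in \cite{TAOS25} use the gradient \cite[Eq.~(24)]{TAOS25}, which belongs to the metric
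\begin{equation}\label{eq:gc}
g^{\mathrm{gc}}(Z,Z)=\tfrac1\rho\|X^TAZ\|_F^2+\big\|\big(I_n-X(X^TX)^{-1}X^T\big)Z\big\|_F^2,\qquad\rho>0 .
\end{equation}

\begin{proposition}\label{prop:incomplete}
If $A$ is indefinite and $k<n$, then $g^{\mathrm{gc}}$ is incomplete for every $\rho>0$.
\end{proposition}
\begin{proof}
Fix $X\in\iSt(k,n)$. The form defined by $A$ is nondegenerate on $\range(X)$ and on its nonzero $A$-orthogonal complement. Since $A$ is indefinite, there are a unit eigenvector $c$ of $J$, with eigenvalue $\varepsilon$, and a vector $y$ such that $X^TAy=0$ and $y^TAy=-\varepsilon$. Put
\[
x=Xc,\qquad x(t)=x\cosh t+y\sinh t,\qquad Y(t)=X+(x(t)-x)c^T .
\]
Then $Y^TAY=J$ and $Y^TA\dot Y=0$. Moreover, $x(t)=Y(t)c\in\range(Y(t))$ and $\dot x(t)-x(t)=\mathrm{e}^{-t}(y-x)$. The speed of $Y$ in \eqref{eq:gc} is therefore at most $\mathrm{e}^{-t}\|y-x\|$. So $Y$ leaves every compact set as $t\to\infty$, but has finite length on $[0,\infty)$.
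\end{proof}

Incompleteness affects the usual stopping test. On the hyperbola $x=\pm(\cosh r,\sinh r)^T$, given by $A=\diag(1,-1)$ and $J=1$, the metric \eqref{eq:gc} is $\mathrm{d}r^2/\cosh2r$. The function $f(x)=|x_1-x_2|=\mathrm{e}^{-r}$ is smooth and positive there. Its squared gradient norm is $(1+\mathrm{e}^{-4r})/2$, so the gradient is never small. In contrast, $g_{I_2}=\mathrm{d}r^2$, and the gradient norm is $\mathrm{e}^{-r}$. More generally, completeness and Ekeland's principle \cite{Eke74} show that, under $g_B$, every $C^1$ function that is bounded below has points with arbitrarily small gradient.

\paragraph{Discussion}
Both model problems of \cite{TAOS25} have a diagonal matrix $A$, so an adapted $B$ is available at no cost. The manifold of their trace minimization problem meets both attainment conditions of Theorem~\ref{thm:curv}. For a dense unstructured $A$, an adapted $B$ costs one factorization. If that is too expensive, $B=I_n$ still gives a complete Lyapunov-free metric that can be paired with any retraction. We have not run numerical experiments and make no claim about iteration counts.

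\section{Conclusions}\label{sec:concl}
Every indefinite Stiefel manifold has a complete metric with a Lyapunov-free gradient and closed-form geodesics, which reduces to the canonical metric on $\St(k,n)$. Its sectional curvature lies in $[-7/2,5]$ and its injectivity radius is at least $\pi/\sqrt5$, whatever the dimensions and the conditioning of $A$. The curvature constants cannot be improved. We do not claim that $\pi/\sqrt5$ is optimal, and the best uniform injectivity radius remains to be determined.

\end{document}
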